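# On Sharp Separation and Zero Weights in Semidefinite Least Squares for Unsatisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Vieira used a semidefinite least squares problem to weight the clauses of an unsatisfiable formula in conjunctive normal form. They proved that necessary clauses outweigh unnecessary ones, that the weights of a minimal unsatisfiable formula are equal, and that a clause lying in no minimal unsatisfiable subformula (MUS) has weight zero. We prove one inequality that contains these three theorems and makes the first quantitative. In particular, if all clauses have length $k$ and exactly $u$ unnecessary clauses lie in MUSs, then each of these has at most $1-1/u$ times the weight of a necessary clause. This factor is attained for all $k\ge2$ and $u\ge3$. We then show that the converse of the third theorem, which was left open, is false. It remains false for every objective that is strictly increasing in the residuals, but it holds after the weights are averaged over suitable rescalings. Finally, we prove that deciding whether a weight is positive is $\Delta_2^p$-complete, even for 2-CNF formulas, and that deciding whether all weights of a general formula are equal is $\Theta_2^p$-complete.

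## 1 Introduction

When an instance of the satisfiability (SAT) problem has no solution, one often needs to know which clauses are responsible. The usual answer is given by its minimal unsatisfiable subformulas (MUSs), see e.g. [14]. Kullmann et al. [11] classified individual clauses from this point of view. A clause may belong to every MUS, in which case it is called necessary, or to some MUSs only, or to none. These distinctions are hard to compute. Recognizing minimal unsatisfiability is $D^p$-complete [15], and deciding whether a clause lies in some MUS is $\Sigma_2^p$-complete [13, Theorem 5 and its proof].

Semidefinite optimization offers another way to certify unsatisfiability, see e.g. [3, 5]. Starting from the exact relaxation of Lasserre [12], Anjos and Vieira [4] minimized the sum of the squared residuals of the clause constraints. This semidefinite least squares (SLS) problem gives each clause a weight. Their main results [4, Theorems 5.1–5.3] are the following properties of an unsatisfiable formula.

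- **(P1)** Each necessary clause is strictly heavier than each unnecessary clause.
- **(P2)** The clauses of a minimal unsatisfiable formula have equal weights.
- **(P3)** A clause that lies in no MUS has weight zero.

They left open whether the converse of (P3) holds, and they argued that testing whether all weights are equal is NP-hard. We know of no later improvement of these results.

This paper strengthens them in three ways. First, (P1) gives no size for the gap and does not compare two unnecessary clauses. We prove an inequality that does both and contains (P1)–(P3) (Theorem 3.1). It yields a sharp separation between necessary and unnecessary clauses (Theorem 3.2). Its qualitative form becomes an equivalence when the residuals may be rescaled (Theorem 3.3).

Second, we answer the open question in the negative, using a formula with the fewest possible clauses (Theorem 4.1). Changing the norm does not help. There are formulas with $m$ clauses, all lying in MUSs, for which every strictly increasing objective leaves only $O(\log m)$ nonzero residuals (Theorem 4.2).

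Third, we determine the complexity of the weights. Although the SLS problem has exponential size, they can be computed exactly in polynomial time with an NP oracle (Theorem 5.1). Positivity of a weight is $\Delta_2^p$-complete already for 2-CNF formulas (Theorem 5.2). Equality of all weights is $\Theta_2^p$-complete when clause lengths are unrestricted (Theorem 5.3).

Our starting point is that the normalized weights form the extremal density for the 2-modulus of the family of correction sets. The duality behind this identification is known, see Albin and Poggi-Corradini [2] and Albin et al. [1]. Minimizing a norm of constraint violations over distributions of truth assignments also underlies the inconsistency measures of Potyka [16].

The rest of the paper is arranged as follows. Section 1.1 defines the weights, and Section 2 gives the optimality conditions. Sections 3, 4 and 5 prove the three groups of results. Section 6 revisits two examples from [4], and Section 7 concludes.

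### 1.1 The SLS Weights

A formula $F$ in conjunctive normal form (CNF) is a set of $m$ nonempty clauses on $n$ variables. No variable occurs twice in a clause, and $|C|$ denotes the length of $C$. We assume that $F$ is unsatisfiable. For an assignment $x\in\{0,1\}^n$, let $M(x)$ be the set of clauses that $x$ falsifies. For $A\subseteq F$ and $a\in\mathbb R^F$, we write $\chi^A$ for the incidence vector of $A$ and $a(A)=\sum_{C\in A}a_C$.

The feasible set $\Omega_n$ of the SLS problem consists of positive semidefinite moment matrices of order $2^n$. It is the convex hull of rank-one matrices $Y^x$, one for each assignment [12], [4, Section 1.1]. The residual $r_C(Y)$ of a clause is linear in $Y$. At $Y^x$ it equals $2^{|C|}$ if $C\in M(x)$, and $0$ otherwise. The SLS problem minimizes $\sum_C r_C(Y)^2$ over $\Omega_n$, and the weight of $C$ is $w_C=2^{|C|}r_C(Y)$ at an optimum.

Let $P$ be the convex hull of the vectors $\chi^{M(x)}$. With $\sigma_C=4^{-|C|}$, the problem becomes [4, (14)]
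$$\mu=\min\Big\{\sum_{C\in F}\frac{p_C^2}{\sigma_C}\ :\ p\in P\Big\},\qquad w_C=\frac{p_C}{\sigma_C}. \tag{1}$$
The minimizer $p$ is unique by strict convexity, and $\mu>0$.

**Definition 1.1.** A *scaling* is a positive vector $\sigma\in\mathbb R^F$. It defines weights $w$ by (1) and *normalized weights* $\rho=w/\mu$. Unless another scaling is mentioned, we use the *standard scaling* $\sigma_C=4^{-|C|}$, which gives the weights of [4].

## 2 Minimal Unsatisfiability and Optimality

**Definition 2.1.** A *MUS* of $F$ is an inclusion-minimal unsatisfiable subset. A set $M\subseteq F$ is a *correction set* if $F\setminus M$ is satisfiable. An inclusion-minimal correction set is an *MCS*. A clause $C$ is *necessary* if $\{C\}$ is a correction set.

A set is a correction set if and only if it contains some $M(x)$. Equivalently, it meets every MUS [17, 14].

It follows that a clause $D$ lies in some MUS if and only if it lies in some MCS. Indeed, if $D$ lies in the MUS $U$, then $\{D\}\cup(F\setminus U)$ is a correction set, and every MCS inside it contains $D$. If $D$ lies in the MCS $M$, then some MUS misses $M\setminus\{D\}$, and that MUS contains $D$.

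The next lemma is Wolfe's criterion for a nearest point [19], combined with the duality for modulus [1, Theorem 2.8]. We include the short proof. By a *value* of a random assignment we mean one taken with positive probability.

**Lemma 2.1.** *Fix any scaling. Let $X$ be a random assignment, $p_C=\Pr[C\in M(X)]$ and $w_C=p_C/\sigma_C$. Then $p$ solves (1) if and only if every value of $X$ minimizes $w(M(x))$ over all assignments $x$. In that case:*

*(i) $w(M)\ge\mu$ for every correction set $M$, and $w(M(X))=\mu$.*

*(ii) $M(X)$ is always an MCS, and $0\le w_C\le\mu$ for all $C$.*

*(iii) Let $Q=\{a\ge0: a(M(x))\ge1\text{ for all }x\}$ and $\mathcal E(a)=\sum_C\sigma_Ca_C^2$. Then $\rho\in Q$, $\mathcal E(\rho)=1/\mu$, and*
$$\mathcal E(a)\ge\mathcal E(\rho)+\mathcal E(a-\rho)\qquad\text{for all }a\in Q. \tag{2}$$

*Proof.* The gradient of the objective at $p$ is $2w$. Hence $p$ is optimal if and only if $w(M(x))\ge w^Tp$ for all $x$. The number $w^Tp$ is both the expectation of $w(M(X))$ and the objective value at $p$. This gives the criterion and (i).

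Every clause of $M(X)$ has positive weight, so by (i) no proper subset of $M(X)$ is a correction set. Every clause of positive weight lies in $M(x)$ for some value $x$ of $X$, so its weight is at most $\mu$. This proves (ii).

By (i) we have $\rho\in Q$, and $\mathcal E(\rho)=w^Tp/\mu^2=1/\mu$. For $a\in Q$,
$$\sum_C\sigma_C\rho_Ca_C=p^Ta/\mu\ge1/\mu=\mathcal E(\rho).$$
Expanding $\mathcal E(\rho+(a-\rho))$ now gives (2). □

We call $X$ *optimal* if it satisfies this criterion.

## 3 Comparison of Clause Weights

### 3.1 The Main Inequality

In one example, Anjos and Vieira noticed that the weights reflect the way the MUSs overlap [4, Section 6]. The following theorem gives a general relation of this kind.

**Theorem 3.1.** *Fix any scaling. Let $A,B\subseteq F$ be such that every MUS that meets $A$ also meets $B$. Let $D\in A$ and $1\le\kappa\le|A|$, and suppose that every MCS containing $D$ has at least $\kappa$ clauses in $A$. Then*
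$$w(B)\ \ge\ \Big(1+\frac{(\kappa-1)^2\,\sigma_D}{\sigma(A\setminus\{D\})}\Big)\,w_D, \tag{3}$$
*where the fraction is read as zero if $\kappa=1$.*

*Proof.* We may assume $w_D>0$. Let $X$ be optimal and put $M=M(X)$. Every MUS meets $M$. If it misses $M\setminus A$, then it meets $A$ and hence $B$. Thus $(M\setminus A)\cup B$ is a correction set. Lemma 2.1(i) gives $w(M\setminus A)+w(B)\ge\mu=w(M)$, that is,
$$w(B)\ge w(M\cap A). \tag{4}$$
Since $D\in M$ with positive probability, this settles the case $\kappa=1$.

Let $\kappa\ge2$ and $A'=A\setminus\{D\}$. For $C\in A'$ put $q_C=\Pr[C\in M\mid D\in M]$. Since $M$ is an MCS, we have $q(A')\ge\kappa-1$. Moreover $p_C\ge p_Dq_C$, so $w_C\ge p_Dq_C/\sigma_C$. We take the expectation of (4) conditional on $D\in M$ and apply the Cauchy–Schwarz inequality:
$$w(B)\ge w_D+\sum_{C\in A'}q_Cw_C\ge w_D+p_D\sum_{C\in A'}\frac{q_C^2}{\sigma_C}\ge w_D+p_D\frac{(\kappa-1)^2}{\sigma(A')}.$$
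Substituting $p_D=\sigma_Dw_D$ gives (3). □

**Corollary 3.1.** *For any scaling, if every MUS containing $D$ meets $B$, then $w_D\le w(B)$. In particular, two clauses that lie in the same MUSs have the same weight.*

*Proof.* Take $A=\{D\}$ and $\kappa=1$. □

Corollary 3.1 contains (P2), and its case $B=\emptyset$ is (P3). Property (P1) is contained in the next theorem.

### 3.2 Sharp Separation of the Necessary Clauses

**Theorem 3.2.** *Let $A$ be the set of unnecessary clauses of $F$ that lie in some MUS, and let $u=|A|$.*

*(i) A clause $C$ is necessary if and only if $w_C=\mu$. Hence $F$ is minimal unsatisfiable if and only if all weights equal $\mu$.*

*(ii) Let $D\in A$, and let $\kappa$ be the least size of an MCS containing $D$. Then $\kappa\ge2$ and*
$$w_D\le\mu\Big(1+\frac{(\kappa-1)^2}{\sum_{C\in A\setminus\{D\}}4^{|D|-|C|}}\Big)^{-1}.$$
*If all clauses have the same length, this gives*
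$$w_D\ \le\ \frac{u-1}{u-1+(\kappa-1)^2}\,\mu\ \le\ \Big(1-\frac1u\Big)\mu. \tag{5}$$

*(iii) For all integers $k,\kappa,\ell\ge2$, the first inequality of (5) is attained with $u=1+(\kappa-1)\ell$ by a formula that has necessary clauses and whose clauses all have length $k$. In particular, the factor $1-1/u$ is attained for all $k\ge2$ and $u\ge3$.*

*Proof.* We begin with (ii). An MCS containing $D$ has at least two clauses because $D$ is unnecessary. By minimality it contains no necessary clause, so it is a subset of $A$. Now apply Theorem 3.1 with $B=M(x)$, where $x$ is a value of an optimal $X$. This set meets every MUS and has weight $\mu$.

For (i), a necessary clause has weight $\mu$ by Lemma 2.1(i) and (ii). A clause in $A$ has smaller weight by the bound just proved. All other clauses have weight zero.

For (iii), start with all $2^k$ clauses of length $k$ on $x_1,\dots,x_k$. Put $D=x_1\vee\dots\vee x_k$ and $R=x_3\vee\dots\vee x_k$, where $R$ is empty if $k=2$. Add $\kappa-1$ copies of the chain of $\ell$ clauses
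$$R\vee x_1\vee y_1,\quad R\vee\bar y_1\vee y_2,\quad\dots,\quad R\vee\bar y_{\ell-1}\vee x_2,$$
each copy having its own variables $y_i$.

If $x\ne0$, then $x$ falsifies exactly one of the original clauses, which is not $D$, and all chains can be satisfied. If $x=0$, then $D$ is false and each chain has a false clause. In that case any one clause of a chain can be made its only false clause. Hence the original clauses other than $D$ are necessary, and the remaining MCSs consist of $D$ and one clause from each chain. The parameters $\kappa$ and $u$ are therefore as stated.

Choose $x$ at random, giving relative probability $\ell$ to $x=0$ and $\ell+\kappa-1$ to each other point. If $x\ne0$, satisfy all chains. If $x=0$, falsify exactly one uniformly chosen clause in each chain. The resulting weights of a necessary clause, of $D$ and of a chain clause are in the ratio $(\ell+\kappa-1):\ell:1$. All MCSs then have equal weight, so this random assignment is optimal by Lemma 2.1. Thus
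$$\frac{w_D}{\mu}=\frac{\ell}{\ell+\kappa-1}=\frac{u-1}{u-1+(\kappa-1)^2}.\qquad\square$$

### 3.3 A Converse by Rescaling

For $G\subseteq F$, consider the scaling equal to $1/(4m^2)$ on $G$ and to $1$ elsewhere. Let $\rho^G$ denote its normalized weights.

**Theorem 3.3.** *For $D\in F$ and $B\subseteq F$, the following are equivalent:*

*(i) every MUS containing $D$ meets $B$;*

*(ii) $w_D\le w(B)$ for every scaling;*

*(iii) $\rho^G_D\le\rho^G(B)$ for every $G\subseteq F$.*

*Proof.* Corollary 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Let $U$ be a MUS. Then $\chi^U\in Q$, so (2) gives $\sum_{C\notin U}(\rho^U_C)^2\le|U|/(4m^2)$. By the Cauchy–Schwarz inequality,
$$\rho^U(F\setminus U)\le\frac{\sqrt{|U|(m-|U|)}}{2m}\le\frac14. \tag{6}$$
For $C\in U$, the set $\{C\}\cup(F\setminus U)$ is a correction set. Therefore
$$\rho^U_C\ge\frac34\qquad\text{for all }C\in U. \tag{7}$$
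If (i) fails, choose $U$ containing $D$ and missing $B$. Then (6) and (7) contradict (iii). □

**Corollary 3.2.** *Let $\bar\rho=2^{-m}\sum_{G\subseteq F}\rho^G$. Then $\bar\rho_D=0$ if and only if $D$ lies in no MUS, and $\bar\rho_D=1$ if and only if $D$ is necessary. If the MUSs containing $D$ form a proper subfamily of those containing $C$, then $\bar\rho_D<\bar\rho_C$.*

*Proof.* Each $\rho^G$ lies in $[0,1]^F$, vanishes on the clauses in no MUS, and equals $1$ on the necessary clauses. The two converses follow from (7) and (6), using a MUS that contains $D$ and one that misses $D$, respectively. For the last claim, Corollary 3.1 gives $\rho^G_D\le\rho^G_C$ for all $G$. The inequality is strict when $G$ is a MUS containing $C$ but not $D$. □

Scores with these properties can also be defined directly from the list of MUSs, as in Hunter and Konieczny [9]. Corollary 3.2 shows that rescaled SLS problems suffice to produce one.

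## 4 Clauses of Weight Zero

We return to the standard scaling. The next theorem strengthens (P3) and settles its converse.

**Theorem 4.1.** *(i) Every clause of positive weight lies in a MUS all of whose clauses have positive weight.*

*(ii) Every clause in an MCS of size at most two has positive weight. Consequently, the converse of (P3) holds if $F$ has at most four clauses or at most two MUSs.*

*(iii) The converse of (P3) fails for the following formula, which has five clauses and three MUSs:*
$$x_1\wedge\bar x_1\wedge x_2\wedge\bar x_2\wedge(x_1\vee x_2).$$

*Proof.* (i) Let $F^+$ be the set of clauses of positive weight. Every assignment satisfies $w(M(x)\cap F^+)=w(M(x))\ge\mu>0$, so $F^+$ is unsatisfiable. By Lemma 2.1, an optimal $X$ for $F$ is also optimal for $F^+$. The weights in $F^+$ are thus unchanged, and we apply Corollary 3.1 to $F^+$ with $B=\emptyset$.

(ii) A necessary clause has weight $\mu>0$. If $\{C,D\}$ is an MCS of size two, then $C$ is unnecessary, and $w_D\ge\mu-w_C>0$ by Theorem 3.2.

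It remains to check that, in the two stated cases, all MCSs have size at most two. With at most two MUSs this is clear, since the MCSs are the minimal sets meeting every MUS. Suppose that $m\le4$ and some MCS has at least three clauses. Its complement is a maximal satisfiable set, and so consists of exactly one clause. This clause is inconsistent with each of three other clauses. That is impossible, because two clauses are inconsistent only if they are complementary unit clauses.

(iii) The MUSs are $\{x_1,\bar x_1\}$, $\{x_2,\bar x_2\}$ and $\{\bar x_1,\bar x_2,x_1\vee x_2\}$. Let $X$ be uniform on $(0,1)$ and $(1,0)$. This gives weight $2$ to each unit clause and weight $0$ to $x_1\vee x_2$. Every assignment has $w(M(x))=4$, so $X$ is optimal. □

The example is a propositional analogue of a balanced Wheatstone bridge, whose middle edge carries no current. The next result shows that the failure does not depend on the use of least squares.

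Call a function $f$ of the residual vector *strictly increasing* if $f(r')<f(r)$ whenever $0\le r'\le r$ and $r'\ne r$. Examples are all positively weighted $\ell_q$ norms with $q<\infty$.

**Theorem 4.2.** *For every $n\ge2$ there is an unsatisfiable formula with $m=2n+2^{n-1}$ clauses, each lying in a MUS, with the following property. For every strictly increasing $f$, every minimizer of $f(r(Y))$ over $\Omega_n$ has at most $2n+1\le2\log_2m+3$ nonzero residuals.*

*Proof.* Take the $2n$ unit clauses $x_i,\bar x_i$. For each $a\in\{0,1\}^n$ with an even number of ones, add the clause $D_a$ of length $n$ that is falsified only by $a$. Each pair $\{x_i,\bar x_i\}$ is a MUS. So is $D_a$ together with the $n$ unit clauses true at $a$.

Let $Y=\sum_x\alpha_xY^x$ be a minimizer, written as a convex combination. Suppose that $D_a$ and $D_b$ have positive residuals for some $a\ne b$. Then $\varepsilon=\min(\alpha_a,\alpha_b)>0$. Choose a coordinate in which $a$ and $b$ differ, and flip it in both to obtain $a'$ and $b'$. Move mass $\varepsilon$ from $a$ to $a'$ and from $b$ to $b'$.

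Since $a'+b'=a+b$, the residuals of the unit clauses do not change. Since $a'$ and $b'$ have odd parity, they satisfy all the long clauses. Thus two residuals decrease and none increases, a contradiction. Hence at most one long clause has a nonzero residual. □

In particular, the average in Corollary 3.2 cannot in general be replaced by a single scaling, even one chosen for the formula at hand.

## 5 The Complexity of the Weights

Recall that $\Delta_2^p$ is the class of problems decidable in polynomial time with an NP oracle, and that $\Theta_2^p$ allows only logarithmically many oracle calls. Completeness refers to polynomial-time many-one reductions. One oracle call detects a satisfiable input, for which all weights are zero, so we continue to assume unsatisfiability.

### 5.1 Exact Computation

**Theorem 5.1.** *The number $\mu$ and all weights are rational and can be computed exactly in polynomial time with an NP oracle.*

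*Proof.* Let $X$ be optimal. Among the vectors $\chi^{M(x)}$ with $x$ a value of $X$, choose a basis of their span, and let these be the rows of a matrix $R$. Put $S=\operatorname{Diag}(4^{|C|})$. We have $\rho=Sp/\mu=SR^T\lambda$ for some $\lambda$, and $R\rho=\mathbf 1$. Hence
$$\rho=SR^T(RSR^T)^{-1}\mathbf 1.$$
By Hadamard's inequality, the coordinates of $\rho$ have denominators at most $T=(m4^n)^m$.

The convex body $Q'=Q\cap[0,2]^F$ contains $\rho$ and the cube $[1,2]^F$. Membership in $Q'$ takes one oracle call. We use the ellipsoid theorem for minimizing a convex function over a body given by a membership oracle and known inner and outer balls [8, Theorem 4.3.13]. In time polynomial in the input size and $\log(1/\varepsilon)$, it returns a point $\hat\rho$ within distance $\varepsilon$ of $Q'$ such that $\mathcal E(\hat\rho)\le\mathcal E(a)+\varepsilon$ whenever the $\varepsilon$-ball about $a$ lies in $Q'$.

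The point $a=(1-2\varepsilon)\rho+3\varepsilon\mathbf 1$ qualifies, and $\mathcal E$ is $O(\sqrt m)$-Lipschitz near $Q'$. So the point $\rho'$ of $Q'$ nearest to $\hat\rho$ has $\mathcal E(\rho')\le\mathcal E(\rho)+O(m\varepsilon)$. By (2), $\|\rho'-\rho\|^2=O(4^nm\varepsilon)$. An $\varepsilon$ of polynomial bit length therefore gives $\|\hat\rho-\rho\|<1/(2T^2)$, and continued fractions recover $\rho$ exactly. Finally, $\mu=1/\mathcal E(\rho)$ and $w=\mu\rho$. □

### 5.2 A Technical Lemma

For lower bounds we must impose auxiliary constraints without letting their residuals disturb the least squares problem. We do this by randomly permuting the colours of a graph 3-colouring. The idea comes from the zero-knowledge protocol of Goldreich, Micali and Wigderson [7].

**Lemma 5.1.** *Let $\Gamma$ be a Boolean circuit such that $\mathcal Y=\{y\in\{0,1\}^N:\Gamma(y,z)=1\text{ for some }z\}$ is nonempty. Let $y^*$ be the point of least Euclidean norm in $\operatorname{conv}\mathcal Y$. One can construct in polynomial time an unsatisfiable formula $F$, with exactly two literals per clause, and clauses $D_1,\dots,D_N\in F$ such that:*

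*(i) $w_{D_e}=\frac83y_e^*$ for $e=1,\dots,N$;*

*(ii) every clause of $F$ lies in a correction set of minimum cardinality if and only if, for every $e$, some vector of $\mathcal Y$ with the fewest ones has $y_e=1$.*

*Proof.* Encode $\Gamma$ in 3-CNF and apply the reduction to 3-colouring of [6]. We obtain a graph with distinct vertices $o,v_1,\dots,v_N$, where $o$ represents the value true and $v_e$ represents $y_e$. Associate with a proper 3-colouring the vector $y$ in which $y_e=1$ exactly when $v_e$ has the colour of $o$. The vectors obtained in this way are precisely those of $\mathcal Y$.

*Construction.* Introduce a variable $x_{v,c}$ for each vertex $v$ and colour $c$. Two variables *conflict* if they concern the same vertex and different colours, or adjacent vertices and the same colour. Put $K=N+1$ and form a list with the following entries:

- *test entries:* one copy of $\bar x_{v_e,c}\vee\bar x_{o,c}$ for every $e$ and $c$;
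- *cover entries:* $K$ copies of the unit clause $x_{v,c}$ for every $v$ and $c$;
- *conflict entries:* $3K$ copies of each of $\bar a$, $\bar b$ and $a\vee b$ for every conflicting pair $\{a,b\}$.

Write each entry as $\alpha\vee\beta$, with $\alpha=\beta$ for a unit clause. Replace it by the two *halves* $\alpha\vee t$ and $\beta\vee\bar t$, using a new variable $t$ for each entry. The halves are distinct clauses, and they form $F$. If an entry is true, both halves can be satisfied. If it is false, exactly one half is false, and $t$ selects which. Let $D_e$ be a half of a test entry for $e$.

*Costs.* Exactly $1+ab$ of the clauses $\bar a,\bar b,a\vee b$ are false, so $F$ is unsatisfiable. Charge $1$ for each false conflict entry and $\gamma\in\{1,2\}$ for each false cover entry. For an assignment, let $j_v$ be the number of true variables at $v$. Let $\eta$ count the conflicting pairs on adjacent vertices in which both variables are true. The total charge is
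$$c_\gamma+K\sum_v\Big(\gamma(1-j_v)+3\binom{j_v}{2}\Big)+3K\eta, \tag{8}$$
where $c_\gamma$ does not depend on the assignment. Each summand is zero for $j_v=1$ and at least $1$ for $j_v\in\{0,2,3\}$. Thus (8) equals $c_\gamma$ for proper colourings and is at least $c_\gamma+K$ for all other assignments.

*Proof of (i).* Choose a random proper colouring whose vector $y$ has mean $y^*$, and apply a uniformly random permutation to its colours. A test entry for $e$ is then false with probability $y_e^*/3$. A cover entry is false with probability $2/3$. Two conflicting variables are each true with probability $1/3$ and are never both true, so a conflict entry is false with probability $1/3$.

Satisfy both halves of each true entry, and choose $t$ uniformly for each false entry. Call the resulting assignment $X$. Give the three kinds of entry the costs $y_e^*$, $2$ and $1$, respectively. Since $\sigma=1/16$ throughout, the weight that $X$ gives to a half is $8/3$ times the cost of its entry. For every assignment $x$, therefore, $w(M(x))$ is at least $8/3$ times the total cost of the false entries. Equality holds for the values of $X$.

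A proper colouring with vector $y$ has total cost $c_2+\langle y^*,y\rangle$. This is at least $c_2+\|y^*\|^2$, because $y^*$ is the point of least norm. Equality holds for all values of $X$, since $y$ has mean $y^*$. By (8), an assignment that is not a proper colouring costs at least $c_2+K>c_2+\|y^*\|^2$. Hence $X$ is optimal by Lemma 2.1, and (i) follows.

*Proof of (ii).* Apply (8) with $\gamma=1$. Since $K>N$, the assignments with the fewest false entries are exactly the proper colourings whose vector $y$ has the fewest ones. Starting from such a colouring, we can falsify any given cover or conflict entry by permuting the colours. We can falsify a given test entry for $e$ in this way exactly when $y_e=1$.

An assignment falsifies the fewest clauses of $F$ precisely when it falsifies the fewest entries and satisfies both halves of every true entry. Either half of a false entry can then be made false. This proves (ii). □

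### 5.3 Positive Weights and Constant Weights

**Theorem 5.2.** *Given $F$ and $D\in F$, deciding whether $w_D>0$ is $\Delta_2^p$-complete. This holds even for unsatisfiable formulas with exactly two literals per clause.*

*Proof.* Membership follows from Theorem 5.1. Krentel [10] proved that it is $\Delta_2^p$-complete to decide whether a Boolean formula $\varphi(b_1,\dots,b_d)$ is satisfiable with $b_d=1$ in its lexicographically largest model. Adding the zero vector as a model does not change the answer. We may thus assume that a largest model $b^*$ exists.

Let $e_0,\dots,e_d$ be the unit vectors of $\mathbb R^{d+1}$, and define
$$h=(1,2^{-1},\dots,2^{-d}),\qquad g_i=e_{i-1}-2e_i\quad(1\le i\le d),\qquad \xi(b)=(1,1-b_1,\dots,1-b_d).$$
Each $g_i$ is orthogonal to $h$. Put
$$Z=\Big\{\Big(\xi(b)+\sum_{i=1}^dk_ig_i,\ b_d\Big): b\text{ is a model of }\varphi,\ k\in\{-1,1\}^d\Big\}.$$
For $(z,t)\in Z$, every $z_i$ is an integer in $[-4,4]$.

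We encode $(z,t)$ by $N=16(d+1)+1$ bits. For each $i$ there are two blocks of eight bits, containing $4+z_i$ and $4-z_i$ ones in arbitrary positions. The last bit is $t$. Let $\mathcal Y$ be the set of all such encodings. It is described by a circuit of polynomial size with witness $(b,k)$. By Lemma 5.1(i), it suffices to prove that $y_N^*>0$ if and only if $b_d^*=1$.

The block sums and the last bit define an affine map from $\operatorname{conv}\mathcal Y$ onto $\operatorname{conv}Z$. The set $\mathcal Y$ is invariant under permutations within blocks. Hence the shortest preimage of $(z,t)$ is constant on each block, and its squared norm is
$$\sum_{i=0}^d\frac{(4+z_i)^2+(4-z_i)^2}{8}+t^2=4(d+1)+\frac{\|z\|^2}{4}+t^2. \tag{9}$$

The points of $\operatorname{conv}Z$ are the pairs $(\xi+\sum_ik_ig_i,\,t)$, where $k\in[-1,1]^d$ and $(\xi,t)$ is a convex combination of the points $(\xi(b),b_d)$. We claim that, for fixed $\xi$,
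$$\min_{k\in[-1,1]^d}\Big\|\xi+\sum_ik_ig_i\Big\|^2=\frac{\langle h,\xi\rangle^2}{\|h\|^2}. \tag{10}$$
The left side is at least the right side because $g_i\perp h$.

For the reverse inequality, let $\theta=\langle h,\xi\rangle/\|h\|^2\in[0,2]$ and $\delta=\theta h-\xi$. For $i\ge1$, both $\theta h_i$ and $\xi_i$ lie in $[0,1]$, so $|\delta_i|\le1$. Set $k_{d+1}=0$ and $k_i=(k_{i+1}-\delta_i)/2$ for $i=d,\dots,1$. Then $|k_i|\le1$ by induction, and $\sum_ik_ig_i$ agrees with $\delta$ in coordinates $1,\dots,d$. Both vectors are orthogonal to $h$, so they also agree in coordinate $0$. Thus $\xi+\sum_ik_ig_i=\theta h$, which proves (10).

Put $s(b)=\langle h,\xi(b)\rangle\ge1$. By (9) and (10), $y_N^*$ is the second coordinate of the minimizer of
$$\psi(s,t)=\frac{s^2}{4\|h\|^2}+t^2$$
over the convex hull of the points $(s(b),b_d)$, where $b$ ranges over the models. The model $b^*$ is the unique minimizer of $s(b)$.

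If $b_d^*=0$, then $(s(b^*),0)$ minimizes both coordinates, and $y_N^*=0$. If $b_d^*=1$, then every feasible point $(s,0)$ has $s>s(b^*)$. The derivative of $\psi$ at this point in the direction of $(s(b^*),1)$ is $s(s(b^*)-s)/(2\|h\|^2)<0$. No such point is optimal, so $y_N^*>0$. □

**Remark 5.1.** For 2-CNF formulas, membership of a clause in a MUS is in NP, since the MUS can be guessed and checked. Positivity of its weight is not in NP unless NP = coNP. For general formulas the comparison is reversed, because membership in a MUS is $\Sigma_2^p$-complete [13].

The last theorem determines the complexity of the problem called (CW) in [4].

**Theorem 5.3.** *Deciding whether all clauses of a CNF formula have the same weight is $\Theta_2^p$-complete, even for unsatisfiable formulas.*

*Proof.* Let $\tau(F)=\min_x|M(x)|$. We first show that
$$\text{the weights of }F\text{ are equal}\iff\frac{\tau(F)}{\sigma(F)}\,\sigma\in P. \tag{11}$$
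If all weights equal $\lambda$, then $\lambda>0$, and Lemma 2.1 gives $|M(X)|=\tau(F)$ for an optimal $X$. Hence $p=\lambda\sigma$ and $\lambda\sigma(F)=\tau(F)$. Conversely, suppose that $X$ realizes the vector in (11). Then $|M(X)|$ has mean $\tau(F)$, so it always equals $\tau(F)$. By Lemma 2.1, $X$ is optimal.

Binary search finds $\tau(F)$ with $O(\log m)$ oracle calls. One further call tests (11): by Carathéodory's theorem, it suffices to guess $m+1$ assignments and solve a linear program. So the problem is in $\Theta_2^p$.

For hardness, let $t_1$ and $t_2$ be the vertex cover numbers of two given graphs. Deciding whether $t_1\le t_2$ is $\Theta_2^p$-complete [18]. After adding an isolated edge to each graph, we have $t_1,t_2\ge1$. Let $\nu$ be the total number of vertices. Let $\mathcal Y\subseteq\{0,1\}^\nu\times\{0,1\}^\nu$ consist of

- the vectors $(y,0)$ with at least $t_1$ ones, and
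- the vectors $(0,y)$ with at least $\min(t_1,t_2)$ ones.

Membership in $\mathcal Y$ is witnessed by a vertex cover. Lemma 5.1(ii) gives an unsatisfiable formula $G=\{C_1,\dots,C_m\}$ such that $t_1\le t_2$ if and only if
$$\text{every clause of }G\text{ lies in a correction set of size }\tau:=\tau(G). \tag{12}$$
It remains to construct a formula $G'$ whose weights are equal exactly when (12) holds.

Choose $L=2^r$ with $m\le L<2m$. Introduce $r$ selector variables encoding an element of $\mathbb Z_L$, and let $S_i$ be the clause of length $r$ that is false exactly when they encode $i$. Introduce also a variable $a_i$ for each $i\in\mathbb Z_L$. The clauses of $G'$ are
$$\bar a_i\quad(i\in\mathbb Z_L),\qquad D_{ij}=S_i\vee C_j\vee a_{i+j}\quad(i\in\mathbb Z_L,\ 1\le j\le m).$$
When the selector encodes $i$, each false $C_j$ makes one of $D_{ij}$ and $\bar a_{i+j}$ false. These pairs are disjoint for different $j$. Thus an assignment falsifies at least as many clauses of $G'$ as of $G$, with equality if all $a_i=0$. In particular $\tau(G')=\tau$.

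Suppose the weights of $G'$ are equal. Then each $D_{0j}$ has positive weight, so it is falsified by an assignment that falsifies only $\tau$ clauses of $G'$. That assignment falsifies $C_j$ and at most $\tau$ clauses of $G$. Hence (12) holds.

Conversely, assume (12). For each $j$, pick an assignment that falsifies $C_j$ and exactly $\tau$ clauses of $G$. Let $x$ be a uniformly random member of this list, so that $\pi_j=\Pr[C_j\text{ is false}]\ge1/m$. Put $\sigma_j=4^{-|C_j|}$. The standard scaling of $G'$ is $1/4$ on $\bar a_i$ and $\sigma_j/(4L^2)$ on $D_{ij}$. Therefore
$$\lambda:=\frac{\tau}{\sigma(G')}\le\frac{4\tau}{L}\le4,\qquad\theta_j:=\frac{\lambda\sigma_j}{4L\pi_j}\le1.$$

Choose the selector value $i$ uniformly and independently of $x$. For each false $C_j$, independently set $a_{i+j}=0$ with probability $\theta_j$, and $a_{i+j}=1$ otherwise. Set the remaining variables $a_k$ to zero. Exactly $\tau$ clauses of $G'$ are false, and $D_{ij}$ is false with probability
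$$\frac{\pi_j\theta_j}{L}=\frac{\lambda\sigma_j}{4L^2}.$$
By cyclic symmetry, the clauses $\bar a_i$ are false with a common probability. All the probabilities sum to $\tau=\lambda\sigma(G')$, so this common value is $\lambda/4$. Thus $G'$ satisfies the condition in (11), and its weights are equal. □

## 6 Application to Two Examples from [4]

**Example 6.1.** The formula of [4, Example 5.1] has seven clauses of length two. Its MUSs are $\{c_1,c_2,c_3,c_4\}$ and $\{c_1,c_3,c_5,c_6\}$. Without solving (1), Corollary 3.1 and Theorem 3.2 give
$$w_1=w_3=\mu,\qquad w_2=w_4,\qquad w_5=w_6,\qquad w_7=0.$$
Here $u=4$, so (5) gives $w_2,w_5\le3\mu/4$. Since $\{c_2,c_5\}$ is a correction set, both weights are also at least $\mu/4$. The residuals computed in [4] give $\mu=16/3$ and $w_2=w_5=\mu/2$.

**Example 6.2.** The formula of [4, Example 5.2] shows that equal weights do not imply minimal unsatisfiability. Its six weights are all $32/15$. Three of its residuals equal $16/15$ and three equal $8/15$, so $\mu=64/15$. By Theorem 3.2(i), the same SLS solution certifies that none of its clauses is necessary.

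## 7 Conclusion and Future Research

Properties (P1)–(P3) all follow from inequality (3), which also gives a sharp gap between necessary and unnecessary clauses. Together with the optimal value $\mu$, the weights identify the necessary clauses exactly. They do not in general identify the union of the MUSs, and neither do the optimal residuals of any strictly increasing objective. An average over rescaled problems does identify it.

Two questions remain. The reduction in Theorem 5.3 uses clauses of logarithmic length, and we do not know whether that theorem holds for clauses of bounded length. It would also be useful to characterize the formulas for which the converse of (P3) holds under every scaling.
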